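# Wrong Commitment: Sharp Limits of Reinforcement Routing under Additive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

ReMix (Qiu et al., 2026) trains a Mixture-of-LoRAs router by sampling $k$ of $n$ LoRAs without replacement and following an unbiased policy gradient. Its guarantee for top-$k$ inference assumes that training gives the best subset probability above $1/2$. We determine what remains of this guarantee without that assumption in a favorable setting: one layer, one input, frozen LoRAs, and a reward that sums distinct per-LoRA rewards in $[0,1]$. For $k=1$, gradient flow is known to find the best LoRA. For every $k\ge2$ and all large $n$, we construct rewards on which it converges, from an open set of initializations, to a subset that one swap would improve. We prove matching bounds on the damage: over all $n$, rewards and initializations, the worst limiting excess loss is $(\frac14+o(1))\,k/\ln k$. For $k=2$, $n\ge7$, any $\delta>0$ and Gaussian initialization of any given variance, suitable nearly tied rewards make the flow fail with probability at least $1-1/\lfloor(n+1)/4\rfloor-\delta$. From the same initializations, the stochastic algorithm with $M$ samples and a small constant step size $\eta$ can keep the wrong subset for $\exp(\exp(cM/\eta))$ steps, where $c>0$ depends on the instance.

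## 1 Introduction

A Mixture-of-LoRAs layer holds $n$ low-rank adapters and a router that activates $k$ of them. Qiu et al. (2026) observed that learned routing weights tend to concentrate on one adapter. Their method, ReMix, gives all active LoRAs the same weight and trains the router with the REINFORCE leave-one-out (RLOO) estimator of Kool et al. (2019).

ReMix samples subsets during finetuning and takes the top $k$ logits at inference. Theorem 2 of Qiu et al. connects the two: if the best subset is sampled with probability above $1/2$, top-$k$ selection returns it. The natural improvement would be to show that training reaches this threshold. For $k=1$ it does, because softmax policy gradient converges globally on bandits (Mei et al., 2020; Walton, 2020). For larger $k$, the first case to consider is an additive loss, where the best subset consists of the $k$ best LoRAs.

We show that the improvement is false already in this case. The router can become certain of a subset while a better LoRA stays outside it forever. We call this *wrong commitment*. It occurs with exact gradients, so variance reduction cannot remove it.

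Our three results concern one layer, one input, frozen LoRAs, and additive rewards with distinct values in $[0,1]$.

- **Failure from Gaussian initialization.** For $k=2$, $n\ge7$ and any initialization variance, there are nearly tied rewards on which gradient flow succeeds with probability at most about $4/n$ (Theorem 1).
- **A sharp replacement guarantee.** Every gradient-flow trajectory has limiting excess loss at most $(\frac14+o(1))k/\ln k$. For large $n$, this is attained on an open set of initializations (Theorem 2).
- **A lower bound on training compute.** On these instances, RLOO with a small constant step size can remain wrong for a time doubly exponential in $M/\eta$ (Theorem 3).

## 2 Motivation: Wrong Commitment

We first fix the model, then show that failure can be likely, and then explain its cause.

### 2.1 Preliminaries: Reinforcement Routing

Fix a layer input $x\ne0$ and $1\le k<n$. A router matrix $P$ gives logits $\theta=Px\in\mathbb R^n$. Write $w_i=e^{\theta_i}$ and $q=\operatorname{softmax}(\theta)$. For any vector $v$ and set $A$, write $v(A)=\sum_{i\in A}v_i$. The router draws distinct LoRAs $\mathbf i=(i_1,\dots,i_k)$ with the Plackett–Luce probability

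$$Q(\mathbf i)=\prod_{a=1}^k\frac{w_{i_a}}{w([n]\setminus\{i_1,\dots,i_{a-1}\})},$$

and activates $I=\{i_1,\dots,i_k\}$.

The loss is *additive*: it equals a constant minus $r(I)$, where $r\in[0,1]^n$. Such losses arise in ReMix. If the LoRA outputs $v_i$ are orthonormal and the routing weight is $\omega$, then

$$\Big\|y-\omega\sum_{i\in I}v_i\Big\|^2=\|y\|^2-\sum_{i\in I}\big(2\omega\langle y,v_i\rangle-\omega^2\big),$$

and a suitable target $y$ produces any $r$. When the rewards are distinct, $I^*$ denotes the unique best subset.

Training maximizes $J(\theta)=\mathbb E\,r(I)$. With $M\ge2$ independent samples of mean reward $\bar r$, the RLOO update is

$$\theta_{t+1}=\theta_t+\eta\hat G,\qquad \hat G=\frac1{M-1}\sum_{a=1}^M\big(r(I_a)-\bar r\big)\nabla\ln Q(\mathbf i_a).\tag{1}$$

This is the same as updating $P$ with step size $\eta/\|x\|^2$. The estimator is unbiased, and the small-step limit of (1) is the gradient flow

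$$\dot\theta=\nabla J(\theta).\tag{2}$$

The flow *commits to* $S$ if $\mathbb P_{\theta(t)}[I=S]\to1$ and top-$k$ selection returns $S$ for all large $t$.

### 2.2 Theoretical Analysis

The landscape of $J$ looks harmless. Lemma 1 gives $\langle r,\nabla J\rangle>0$ everywhere when the rewards are distinct. So there are no stationary points, and from any $\theta$ the ray $\theta+tr$ increases $J$ to its supremum. The flow can nevertheless miss that supremum.

**Theorem 1 (wrong commitment).** *Let $k=2$, $n\ge7$ and $K=\lfloor(n+1)/4\rfloor$. For every $\sigma>0$ and $\delta>0$, there is $r\in[0,1]^n$ with distinct entries such that the flow (2), started from i.i.d. $\mathcal N(0,\sigma^2)$ logits, commits to a subset other than $I^*$ with probability at least $1-1/K-\delta$.*

Appendix A.2 contains the proof. With $n=8$ LoRAs, the failure probability is already at least $1/2-\delta$. The instance has one reward near $1$, $K$ rewards near $1/2$, and the rest near $0$. How near they must be depends on $n,\sigma,\delta$.

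### 2.3 Mechanism

Sampling can be described by independent exponential clocks $T_i$ of rates $w_i$: the first $k$ to ring are selected. For a $k$-set $S$ and $i\in S$, define

$$g_i=\mathbb E\big[T_i\,\mathbf 1\{T_i=\max_{l\in S}T_l\}\big],\qquad G=\sum_{i\in S}g_i=\mathbb E\max_{l\in S}T_l,\qquad \rho=\frac1G\sum_{i\in S}g_ir_i.\tag{3}$$

When the router nearly always samples $S$, the logit of $j\notin S$ moves at leading-order speed $w_jG(r_j-\rho)$. Thus $j$ must beat a *weighted average* of the selected LoRAs. Beating the worst of them is not enough. Meanwhile, the worst selected LoRA can keep rising because it beats many poor unselected ones. Our constructions make this balance stable.

## 3 Limits of Reinforcement Routing

Section 3.1 determines the worst subset that inference can inherit from the flow. Section 3.2 returns to the stochastic algorithm.

### 3.1 Inference Procedure: A Sharp Bound on the Excess Loss

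**Theorem 2 (the price of wrong commitment).** *Let $r\in[0,1]^n$ have distinct entries. Below, each $o(1)$ depends only on $k$ and vanishes as $k\to\infty$.*

*(a) For every $n>k$, every such $r$ and every initialization, the flow (2) commits to a subset $S$ with*

$$r(I^*)-r(S)\le\Big(\frac14+o(1)\Big)\frac{k}{\ln k}\qquad(k\ge2).$$

*If $k=1$, then $S=I^*$.*

*(b) For every $k\ge2$ and all $n\ge n_0(k)$, there are such an $r$, a subset $S\ne I^*$, and a nonempty open set of initializations from which the flow commits to $S$, with*

$$r(I^*)-r(S)\ge\Big(\frac14-o(1)\Big)\frac{k}{\ln k}.$$

Appendix A.3 proves both parts. Part (a) needs no assumption on how well the router has been trained, and it is independent of $n$. The worst excess loss per active LoRA tends to zero, but only like $1/(4\ln k)$. In part (b), $\lfloor k/2\rfloor$ of the selected LoRAs are wrong. The open set has positive Gaussian probability, which we do not estimate.

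### 3.2 Finetuning Procedure: A Doubly Exponential Delay

Sampling noise might eventually release a wrongly committed router. With small steps, this takes very long.

**Theorem 3 (persistence under RLOO).** *The instances in Theorems 1 and 2(b) can be chosen to have constants $c,\eta_0,t_0>0$ such that the following holds for all $M\ge2$ and $0<\eta\le\eta_0$. Put $T=\exp(\exp(cM/\eta))$.*

*(a) Start (1) in the open set of Theorem 2(b). With probability at least $1-e^{-cM/\eta}$, top-$k$ selection returns the suboptimal set $S$ at every step $t\le T$.*

*(b) Start (1) from the Gaussian initialization of Theorem 1. With probability at least $1-1/K-\delta$, top-$2$ selection is suboptimal at every step $t$ with $t_0/\eta\le t\le T$.*

The proof is in Appendix A.4. Qiu et al. report gains from increasing $M$. On our instances no choice of $M$ removes the delay, and the lower bound grows with $M$. We do not prove a matching upper bound on the escape time.

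## 4 Related Work

For one selected arm, global convergence of softmax policy gradient is known with exact gradients (Mei et al., 2020; Walton, 2020) and with stochastic gradients (Mei et al., 2023a), even at arbitrary constant step sizes (Mei et al., 2024). Convergence can be exponentially slow in Markov decision processes (Li et al., 2021), and it can fail under linear function approximation (Mei et al., 2023b). Our router has one free logit per LoRA, and its exact flow fails permanently.

The closest construction is due to Lattimore (2026). It uses two nearly tied arms and many poor arms to prove a finite-horizon regret lower bound for a diffusion model of the case $k=1$. Theorem 1 uses the same reward pattern. The new ingredient is a better LoRA that is selected at the same time and keeps the losing candidates out forever.

For Plackett–Luce policies, Gadetsky et al. (2020), Oosterhuis (2021) and Kiyohara et al. (2026) reduce the variance or cost of gradient estimation. Gong et al. (2026) bound the average squared gradient norm for a subset-level objective. Such bounds do not identify the limiting subset, since the gradient also vanishes along our failing trajectories. To our knowledge, neither wrong commitment for additive rewards nor a bound like Theorem 2 was previously known.

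Lemma 3 adapts the normalized-margin argument of Lyu and Li (2020). Lemma 9 combines exponential drift analysis in the style of Hajek (1982) with Hoeffding's (1963) treatment of U-statistics.

## 5 Conclusion

For $k\ge2$, the hypothesis behind ReMix's top-$k$ guarantee does not follow from training, even with one input and an additive loss. In that setting, gradient flow guarantees excess loss $(\frac14+o(1))k/\ln k$ for distinct rewards in $[0,1]$, and this is the best possible bound. Our results cover plain gradient updates from random or prescribed initial logits. They do not cover adaptive optimizers or jointly trained LoRAs, and the failure results do not cover exactly equal initial logits.

## References

- A. Gadetsky, K. Struminsky, C. Robinson, N. Quadrianto, D. Vetrov. Low-variance black-box gradient estimates for the Plackett-Luce distribution. AAAI, 2020.
- X. Gong, J. Sun, T. Li. Principled top-$k$ selection for language models with hybrid gradients. arXiv:2610.04162, 2026.
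- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- H. Kiyohara et al. Credit-assigned policy gradient for early stage retrieval in two-stage ranking. arXiv:2605.26385, 2026.
- W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.
- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.
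- J. Mei et al. Stochastic gradient succeeds for bandits. ICML, 2023a.
- J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023b.
- J. Mei et al. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. NeurIPS, 2024.
- H. Oosterhuis. Computationally efficient optimization of Plackett-Luce ranking models for relevance and fairness. SIGIR, 2021.
- R. Qiu et al. ReMix: Reinforcement routing for mixtures of LoRAs in LLM finetuning. arXiv:2603.10160, 2026.
- N. Walton. A short note on soft-max and policy gradients in bandits problems. arXiv preprint, 2020.

## A Theoretical Proofs

Constants $c,C>0$ may change between lines. They may depend on the instance and on objects fixed in a statement, but never on time, $\eta$ or $M$. We write $a\asymp b$ for $cb\le a\le Cb$.

The first two derivatives of $\ln Q$ are bounded uniformly in $\theta$, so $\nabla J$ is bounded and Lipschitz. Adding a constant to all logits leaves $J$ unchanged, so the flow conserves $\sum_i\theta_i$.

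### A.1 Shared Lemmata

For a $k$-set $S$, put

$$U=[n]\setminus S,\quad m=n-k,\quad w_*=\min_{i\in S}w_i,\quad \varepsilon=\frac{w(U)}{w_*},\quad R=r(S)-J.$$

Let $\mu_i=\mathbb P[i\in I]$. If $i\in S$ is not selected, some clock of $U$ rings before $T_i$. Hence

$$1-\mu_i\le w(U)/w_i\quad(i\in S),\qquad \mathbb P[I\ne S]\le k\varepsilon.\tag{4}$$

If $\varepsilon<1$, top-$k$ selection returns $S$. If $\varepsilon\to0$, the flow commits to $S$.

**Lemma 1 (a gradient formula).** *We have $\partial_i\mu_i=\sum_{l\ne i}H_{il}$ and $\partial_iJ=\sum_{l\ne i}H_{il}(r_i-r_l)$, where*

$$H_{il}=H_{li}=\int_0^\infty w_iw_l\,s\,e^{-(w_i+w_l)s}\;\mathbb P[\text{exactly $k-1$ other clocks ring before }s]\,ds>0.$$

*If $i\in S$ has weight $w_*$ and $j\in U$, then $H_{ij}\ge c\,e^{-2\varepsilon}w_j/w_*$.*

*Proof.* Write

$$\mu_i=\int_0^\infty w_ie^{-w_is}\,\mathbb P[\text{at most $k-1$ other clocks ring before }s]\,ds.$$

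Differentiating in $\theta_l$ gives $\partial_l\mu_i=-H_{il}$ for $l\ne i$. Since $\sum_l\mu_l=k$ and $J=\sum_lr_l\mu_l$, both formulas follow.

For the estimate, integrate over $1/w_*\le s\le2/w_*$. Keep only the event that all of $S\setminus\{i\}$ has rung and none of $U\setminus\{j\}$ has. The result is at least $e^{-2-2\varepsilon}(1-1/e)^{k-1}w_j/w_*$. ∎

Using (3), define

$$\Phi(\theta)=\sum_{i\in S}\sum_{j\in U}g_iw_j(r_i-r_j)=G\sum_{j\in U}w_j(\rho-r_j).$$

**Lemma 2 (an expansion near a subset).** *If $\varepsilon\le1$, then, uniformly over bounded reward vectors,*

$$|\Phi|+\|\nabla\Phi\|\le C\varepsilon,\qquad |R-\Phi|+\|\nabla R-\nabla\Phi\|\le C\varepsilon^2.$$

*If $S$ maximizes $r(S)$, then also $\Phi\le(1+\varepsilon)^kR$ and $\|\nabla R\|\le CR$.*

*Proof.* We have $R=\sum_{\mathbf i}Q(\mathbf i)(r(S)-r(I))$. Before draw $a$, let $W_a^S$ and $W_a^U$ be the remaining weights in $S$ and $U$. Some member of $S$ remains, so $W_a^S\ge w_*$. Each draw from $U$ therefore contributes a factor at most $\varepsilon$. Tuples with two or more such draws contribute $O(\varepsilon^2)$ to both $R$ and $\nabla R$.

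For a tuple with exactly one such draw, let $Q^0=\prod_aw_{i_a}/W_a^S\le\varepsilon$. Then

$$Q=Q^0\prod_a\big(1+W_a^U/W_a^S\big)^{-1}.$$

The gradient of $\ln Q^0$ is bounded. Each ratio $W_a^U/W_a^S$ is at most $\varepsilon$ and has gradient $O(\varepsilon)$. So $Q-Q^0$ and its gradient are $O(\varepsilon^2)$.

It remains to sum $Q^0$ over the orderings of $(S\setminus\{i\})\cup\{j\}$. Fix an ordering $s_1,\dots,s_k$ of $S$ with $s_k=i$, and let $Y_a=w(\{s_a,\dots,s_k\})$. The factors of $Q^0$ from $S$ multiply to the probability that the clocks of $S$ ring in this order. Placing $j$ in position $a$ contributes $w_j/Y_a$. By memorylessness, $\sum_a1/Y_a$ is the conditional mean of $\max_{l\in S}T_l$ given the order. The total is thus $w_jg_i$, which proves the displayed bounds.

If $S$ is optimal, every term of $R$ is nonnegative. The last two claims then follow from $Q^0\le(1+\varepsilon)^kQ$ and $\|\nabla Q\|\le CQ$. ∎

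We split $\theta$ into a *margin* $\gamma$ and a *shape* $\xi$:

$$\gamma=\frac{\theta(S)}k-\frac{\theta(U)}m,\qquad \xi=\Pi\theta.$$

Here $\Pi$ is the orthogonal projection onto $\Sigma=\{\xi:\xi(S)=\xi(U)=0\}$. The function $\Phi$ is homogeneous of degree $-1$ in the weights of $S$ and of degree $1$ in those of $U$. Therefore

$$\Phi(\theta)=e^{-\gamma}\Phi(\xi),\quad \nabla\Phi(\theta)=e^{-\gamma}\nabla\Phi(\xi),\quad -\sum_{i\in S}\partial_i\Phi=\sum_{j\in U}\partial_j\Phi=\Phi.\tag{5}$$

On any bounded set of shapes, $\varepsilon\asymp e^{-\gamma}$.

**Lemma 3 (a Lyapunov estimate).** *At times when $\varepsilon\le1$, $R>0$ and $\|\nabla R\|\le CR$, the flow satisfies*

$$\frac d{dt}(\ln R+\gamma)\le-\frac{\|\Pi\nabla R\|^2}{R}+C\varepsilon^2.$$

*Proof.* Put $N=-\sum_{i\in S}\partial_iR$ and $\kappa=1/k+1/m$. The entries of $\nabla R$ sum to zero, so $\dot\gamma=\kappa N$ and $\|\nabla R\|^2=\kappa N^2+\|\Pi\nabla R\|^2$. The derivative equals

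$$-\frac{\|\Pi\nabla R\|^2}R+\kappa\frac NR(R-N).$$

Here $|N|\le CR$, and $R-N=O(\varepsilon^2)$ by Lemma 2 and (5). ∎

A *well* for $(r,S)$ is a nonempty bounded open set $\Omega\subset\Sigma$ such that, for some $v>0$, we have $0<\Phi<v$ in $\Omega$ and $\Phi=v$ on $\partial\Omega$.

**Lemma 4 (wells trap the flow).** *Let $\Omega$ be a well for $(r,S)$, let $\mathcal C\subset\Omega$ be compact, and put $V(\theta)=\Phi(\xi)$. There are $\max_{\mathcal C}\Phi<v_0<v_2<v$, $\gamma_0\ge1$ and $\Delta>0$ with the following property. Let $\tilde J$ be the objective for any $\tilde r$ with $\|\tilde r-r\|_\infty\le\Delta$. On*

$$\mathcal D=\{\theta:\ \xi\in\Omega,\ V<v_2,\ \gamma>\gamma_0-1\}$$

*we have $\varepsilon<1$ and*

$$\langle\nabla\gamma,\nabla\tilde J\rangle\ge ce^{-\gamma},\qquad \langle\nabla V,\nabla\tilde J\rangle\le\begin{cases}-ce^{-\gamma},&V\ge v_0,\\ Ce^{-\gamma},&V<v_0.\end{cases}\tag{6}$$

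*The flow for $\tilde r$ commits to $S$ from every point of $\mathcal D_0=\{\theta:\xi\in\mathcal C,\ \gamma\ge\gamma_0\}$.*

*Proof.* By Sard's theorem, the critical values of $\Phi|_\Sigma$ on $\overline\Omega$ form a compact null set. Choose $[v_0,v_2]$ disjoint from it. Then $\|\Pi\nabla\Phi\|\ge c$ on the corresponding shell of $\overline\Omega$, and $\Phi\ge c$ on all of $\overline\Omega$.

For large $\gamma_0$, Lemma 2 and (5) give

$$\nabla\tilde J(\theta)=-e^{-\gamma}\big(\nabla\Phi(\xi)+O(\Delta+e^{-\gamma_0})\big)\quad\text{on }\mathcal D.$$

Also $\nabla V=\Pi\nabla\Phi(\xi)$ and $\langle\nabla\gamma,\nabla\Phi(\xi)\rangle=-\kappa\Phi(\xi)$. Taking $\Delta$ small and $\gamma_0$ large yields (6).

By (6), a trajectory from $\mathcal D_0$ never leaves $\mathcal D$ and has $\gamma\to\infty$. Hence $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 1

We analyze an instance with exact ties and then perturb it. Let $k=2$. LoRA $1$ has reward $1$, a set $\mathcal M$ of $K$ LoRAs has reward $1/2$, and the remaining set $\mathcal Z$ has reward $0$. Put $b=|\mathcal Z|$, so that $b\ge3K-2\ge4$.

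**Lemma 5 (the tied instance).** *Suppose LoRA $2\in\mathcal M$ has the strictly largest initial logit in $\mathcal M$, and let $S=\{1,2\}$. Every nonempty set $\{\xi\in\Sigma:\Phi<v\}$ is a well. Along the flow, $\xi$ stays bounded and $\gamma\to\infty$.*

*Proof.* Replace the rewards by $1,0,-1$. This only rescales time and $\Phi$.

*Step 1: sublevel sets.* On $\Sigma$, write $(w_1,w_2)=(e^y,e^{-y})$. Then $G\ge e^{|y|}$ and

$$g_1=\frac1{w_1}-\frac{w_1}{(w_1+w_2)^2}\ge\frac{w_2}{w_1(w_1+w_2)}\ge\tfrac12e^{-3|y|}.$$

The weights of $U$ have product $1$, so the AM–GM inequality gives

$$\Phi\ge g_1\,w(\mathcal M\setminus\{2\})+G\,w(\mathcal Z)\ge m\,g_1^{(K-1)/m}G^{b/m}\ge ce^{|y|/m}.$$

Thus $\Phi>0$, and a bound on $\Phi$ bounds $y$. The first inequality then bounds the weights of $U$ from above, and their product bounds them from below. This proves the first claim.

For the dynamics, put $\varphi_j=(1-q_j)^{-2}-1\ge q_j/(1-q_j)^2$. Evaluating the integral in Lemma 1 gives

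$$H_{il}=q_iq_l\sum_{j\ne i,l}\varphi_j.$$

The weight $w_1$ increases and every $w_z$ with $z\in\mathcal Z$ decreases. For $i\in\mathcal M$, we have $\dot\theta_i=\sum_{z\in\mathcal Z}H_{iz}-H_{i1}$. By symmetry and uniqueness of solutions, LoRA $2$ remains the strict leader of $\mathcal M$.

*Step 2: $w_1/w(\mathcal Z)\to\infty$.* This ratio increases. Suppose it is bounded. Then $\theta_1$ is bounded and $q_1\le1-c$, so $\varphi_1\le Cq_1$. Also $q_z\le Cq_1$. For $i\in\mathcal M$ and $z\in\mathcal Z$,

$$H_{iz}=q_iq_z\varphi_1+q_iq_z\sum_{j\ne1,i,z}\varphi_j\le C(H_{1z}+H_{1i})\le C\dot\theta_1.$$

So all logits are bounded above. Their sum is conserved, so they are bounded. Then $\dot\theta_1\ge c$, a contradiction.

*Step 3: $w(U)$ is bounded.* For $i\in\mathcal M$, the formula for $H$ gives

$$\dot\theta_i=q_i\big[(q_1-q(\mathcal Z))\varphi_i+B(t)\big],$$

where $B(t)$ does not depend on $i$. For $j\in\mathcal M\setminus\{2\}$ and large $t$, Step 2 therefore gives

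$$\frac d{dt}\Big(\frac1{w_j}-\frac1{w_2}\Big)=\frac{(q_1-q(\mathcal Z))(\varphi_2-\varphi_j)}{w([n])}\ge0.$$

Hence $1/w_j\ge c$, and $w(U)\le C$.

*Step 4: eventually $w_2\ge w(\mathcal Z)$.* Let $p=w_2/w(\mathcal Z)$. Suppose $t$ is large and $p\le1$. Then $1-q_1\le(K+1)q(\mathcal Z)$, and $q(\mathcal Z)$ is small. So $\varphi_1\ge c/q(\mathcal Z)^2$, while $\varphi_j\le Cq(\mathcal Z)$ for $j\in U$. It follows that

$$\dot\theta_2\ge q_2\Big[q(\mathcal Z)\varphi_1-\sum_{j\in U}\varphi_j\Big]\ge cp.$$

Thus $\dot p\ge cp^2$ whenever $p\le1$, which proves the claim. From now on $t$ is large. Steps 3 and 4 give $\varepsilon\le C$ and $q_j\le q_2$ for all $j\in U$.

*Step 5: $R\le C/t$.* Here $R=(1-\mu_1)+\mu(\mathcal Z)$. A LoRA $z\in\mathcal Z$ is selected only if it rings before some member of $S$. It is selected if it rings before the rest of $U$ and before the member of $S$ of weight $w_*$. Hence $\mu_z\asymp w_z/w_*$, and Lemma 1 gives $-\dot\theta_z\ge c\mu_z$. Next,

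$$1-\mu_1=\sum_{j\ne1}\sum_{l\ne1,j}\frac{q_jq_l}{1-q_j}\le C\,\frac{q_2\,q(U)}{1-q_2},\qquad \dot\theta_1\ge q_1q(U)\varphi_2\ge\frac{q_1}{1-q_2}\cdot\frac{q_2\,q(U)}{1-q_2}.$$

Since $q_1/(1-q_2)\ge1/(1+\varepsilon)$, we obtain $\dot\theta_1\ge c(1-\mu_1)$. Therefore $\dot R=-\|\dot\theta\|^2\le-cR^2$. This gives $R\le C/t$, and so $w_z\le Cw_*/t$.

*Step 6: the shape is bounded.* For $i\in S$, Lemma 1, the bound $\|\nabla Q\|\le CQ$ and (4) give

$$|\dot\theta_i|\le2\,\partial_i\mu_i\le C(1-\mu_i)\le C/w_i.$$

So $w_i\le Ct$. The product of all weights is constant, whence $c\le t\,w_*(w_*/t)^b$. As $b\ge4$, we get $w_*\ge ct^{3/5}$ and $\varepsilon\le Ct^{-3/5}$. In particular $\gamma\ge-\ln\varepsilon\to\infty$ and $\int^\infty\varepsilon^2dt<\infty$.

The set $S$ is optimal in the tied instance. Lemmas 2 and 3 therefore bound $e^\gamma R$, and $\Phi(\xi)\le4e^\gamma R$. By Step 1, $\xi$ is bounded. ∎

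*Proof of Theorem 1.* Choose a compact set $\mathcal X$ of initial logits, of probability at least $1-\delta/2$, on which $\mathcal M$ has a strict leader.

Fix $\theta^\circ\in\mathcal X$, and let $S$ consist of LoRA $1$ and that leader. By Lemma 5, the shapes along its tied trajectory lie in a ball. Let $\mathcal C$ be the concentric closed ball with radius larger by $1$. It lies in a well, so Lemma 4 applies. Since $\gamma\to\infty$, there is a time $t^\circ$ at which the unit ball around the trajectory lies in $\mathcal D_0$.

By continuous dependence, the following holds for all initial points in a neighborhood of $\theta^\circ$ and all $\tilde r$ close enough to the tied rewards. The initial leader is unchanged, and the ball of radius $1/2$ around the flow at time $t^\circ$ lies in $\mathcal D_0$. These flows commit to $S$.

Cover $\mathcal X$ by finitely many such neighborhoods. Choose $\tilde r\in[0,1]^n$ with distinct entries, close enough for all of them and within $1/5$ of the tied rewards. Its optimal subset consists of LoRA $1$ and one fixed member of $\mathcal M$. That member is the initial leader with probability $1/K$. The failure probability is thus at least $1-1/K-\delta/2$. ∎

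### A.3 Proof of Theorem 2

We show that every trajectory produces a critical point of $\Phi$, and then estimate $\rho-r_i$ at such points.

**Lemma 6 (limiting shapes).** *If the rewards are distinct, every trajectory commits to some $S$, and $\Phi|_\Sigma$ has a critical point at which $\Phi>0$.*

*Proof.* Let $\alpha\le1$ be the ratio of the $(k+1)$-st largest weight to the $k$-th largest. Apply Lemma 1 to a current top-$k$ set, for which $\alpha\le\varepsilon\le n\alpha$. This gives

$$\langle r,\nabla J\rangle=\sum_{i<l}H_{il}(r_i-r_l)^2\ge c\alpha.$$

Since $\dot J=\|\nabla J\|^2$ and $J$ is bounded, $\int\alpha^2dt<\infty$. As $\alpha$ is Lipschitz in time, $\alpha\to0$. By continuity, the top-$k$ set is eventually a fixed set $S$. So the flow commits to $S$, and $R\to0$.

For large $t$, the display and Lemma 2 give $\|\nabla J\|\asymp\varepsilon$. Since $\ln\varepsilon$ is Lipschitz in $\theta$, the function $1/\varepsilon$ is Lipschitz in time. Therefore $\int^\infty\varepsilon\,dt=\infty$, and

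$$R(t)=\int_t^\infty\|\nabla J\|^2\ge c\int_0^\infty\frac{ds}{(1/\varepsilon(t)+Cs)^2}\ge c\,\varepsilon(t).$$

Thus $R\asymp\varepsilon\asymp\alpha$, and Lemma 3 bounds $\ln R+\gamma$ from above. On the other hand,

$$\ln R+\gamma=\Big(\frac{\theta(S)}k-\min_{S}\theta_i\Big)+\Big(\max_U\theta_j-\frac{\theta(U)}m\Big)+O(1).$$

Both brackets are nonnegative. So they are bounded, which bounds $\xi$, and $\ln R+\gamma$ is bounded below.

Lemma 3 now gives $\int^\infty\|\Pi\nabla R\|^2/R\,dt<\infty$. Since $\int^\infty\varepsilon\,dt=\infty$, we have $\|\Pi\nabla R\|/\varepsilon\to0$ along a sequence of times tending to infinity. Take a limit point of $\xi$ along this sequence. By Lemma 2, (5) and $R\asymp\varepsilon\asymp e^{-\gamma}$, it satisfies $\Pi\nabla\Phi=0$ and $\Phi>0$. ∎

The next two lemmata involve only the clocks of $S$. Put

$$u(x)=\frac x{e^x-1},\qquad \chi(x)=-\frac{xu'(x)}{u(x)}=\frac x{1-e^{-x}}-1.$$

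The function $u$ decreases, $\chi$ increases, and $x-1\le\chi(x)\le x$. For $s>0$, define

$$F(s)=\prod_{l\in S}(1-e^{-w_ls}),\quad u_i(s)=u(w_is),\quad \Lambda=\sum_{l\in S}u_l,\quad \bar z(s)=\frac1\Lambda\sum_{l\in S}u_lz_l\quad(z\in\mathbb R^S).$$

All integrals below are over $s\in(0,\infty)$. We have $g_i=\int Fu_i$ and $(sF)'=(1+\Lambda)F$. Integration by parts gives

$$A_i:=\int(1+\Lambda)Fu_i=\int Fu_i\,\chi(w_is).$$

Also $\partial_iF=Fu_i$ and $\partial_iu_i=-u_i\chi(w_is)$. Hence, for any fixed $z\in\mathbb R^S$,

$$-\partial_i\sum_{l\in S}z_lg_l=A_iz_i-\int F\Lambda u_i\bar z.\tag{7}$$

**Lemma 7 (a correlation inequality).** *Suppose $D=\sum_lg_lz_l/G$ is positive and (7) equals $GD/k$ for every $i\in S$. Then*

$$D-z_i\le D\,\frac{g_i-G/k}{A_i}\qquad(i\in S).$$

*Proof.* Call a vector *monotone* if it is nonnegative and its $i$-th entry is a nondecreasing function of $w_i$. We first show that $z$ is monotone.

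Because $\chi$ increases, $u_i(s)/u_l(s)$ is nonincreasing in $s$ whenever $w_i\ge w_l$. This monotone likelihood ratio has two consequences:

1. If $y$ is monotone, then $\bar y(s)$ is nonincreasing in $s$.
2. The probability densities $\pi_i=(1+\Lambda)Fu_i/A_i$ decrease stochastically as $w_i$ increases.

The hypothesis reads $z=a+\mathcal Tz$, where

$$a_i=\frac{GD}{kA_i},\qquad(\mathcal Ty)_i=\int\pi_i\,\frac{\Lambda}{1+\Lambda}\,\bar y.$$

The vector $a$ is monotone because $u$ decreases. If $y$ is monotone, then $\Lambda\bar y/(1+\Lambda)$ is nonincreasing by the first consequence, so $\mathcal Ty$ is monotone by the second. The matrix $\mathcal T$ is nonnegative with row sums $1-g_i/A_i<1$. Hence $z=\sum_{j\ge0}\mathcal T^ja$ is monotone.

Now $u_i$ and $\bar z$ are both nonincreasing in $s$. Two such functions have nonnegative covariance under any probability density, in particular under $F\Lambda/G$. Therefore

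$$\int F\Lambda u_i\bar z\ge\frac1G\int F\Lambda u_i\int F\Lambda\bar z=(A_i-g_i)D.$$

Substituting into (7) gives $A_iz_i\ge GD/k+(A_i-g_i)D$, which is the claim. ∎

**Lemma 8 (two clock estimates).** *If $i$ has the $j$-th smallest weight in $S$, then $A_i\ge(\ln j-1)g_i$. For every $i\in S$ and $X>0$,*

$$A_i\le Xg_i+(X^2+2X+2)e^{-X}G.$$

*Proof.* Under the density $Fu_i/g_i$, the variable $x=w_is$ has density proportional to

$$xe^{-x}\prod_{l\ne i}\big(1-e^{-xw_l/w_i}\big).$$

For $0<a\le1$, the ratio $(1-e^{-ax})/(1-e^{-x})$ has logarithmic derivative $(u(ax)-u(x))/x\ge0$. So the displayed density is a nondecreasing multiple of $e^{-x}(1-e^{-x})^{j-1}$. The latter is proportional to the density of the maximum of $j$ standard exponentials, whose mean is at least $\ln j$. Since $\chi(x)\ge x-1$, the first estimate follows.

For the second, use $\chi(x)\le x$ and split the integral at $x=X$. Since $Fu_i\le xe^{-x}$, the upper part is at most $w_i^{-1}\int_X^\infty x^2e^{-x}dx$. Finally, $1/w_i=\mathbb ET_i\le G$. ∎

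*Proof of Theorem 2(a).* Work at the critical point from Lemma 6. By (5), $\partial_i\Phi=-\Phi/k$ for $i\in S$ and $\partial_j\Phi=\Phi/m$ for $j\in U$.

The second equation says $w_jG(\rho-r_j)>0$. So every unselected reward is below $\rho$, which settles $k=1$. In general it gives

$$r(I^*)-r(S)\le\sum_{i\in S}(\rho-r_i)_+.$$

Put $\rho_U=\sum_{j\in U}w_jr_j/w(U)$ and $z_i=r_i-\rho_U$. Then $\Phi=w(U)\sum_lg_lz_l=w(U)GD$, where $D=\rho-\rho_U\in(0,1]$. The first equation is exactly the hypothesis of Lemma 7. Since $1-1/y\le y/4$ for all $y>0$,

$$\rho-r_i=D-z_i\le D\,\frac{g_i}{A_i}\Big(1-\frac G{kg_i}\Big)\le\frac{g_i}{A_i}\cdot\frac{kg_i}{4G}.$$

For the $\lfloor k/\ln^2k\rfloor$ smallest weights, use $\rho-r_i\le1$ instead. For the others, apply Lemma 8 and $\sum_ig_i=G$. For all large $k$,

$$r(I^*)-r(S)\le\frac k{\ln^2k}+\frac{k}{4(\ln k-2\ln\ln k-1)}.$$

The trivial bound $k$ covers the remaining values of $k$. ∎

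*Proof of Theorem 2(b).* Let $\beta=\min\{1/2,(\ln k)^{-1/2}\}$. Within $S$, give reward $1$ to a set $B$ of $\lceil k/2\rceil$ LoRAs and reward $1-\beta$ to the others.

*Step 1: the average selected reward.* On logits $\xi_S\in\mathbb R^S$ with sum zero, consider

$$\Psi=\sum_{i\in S}g_ir_i=G\rho.$$

Since $\Psi\ge(1-\beta)/w_*$, its sublevel sets are compact. Let $\Psi_0$ be its minimum, and let $\rho_0$ be the least value of $\rho$ among its minimizers. Then $1-\beta<\rho_0<1$.

At a minimizer, homogeneity gives $-\partial_i\Psi=\Psi/k$. Apply (7) with $z$ equal to the rewards on $S$. For $i\in B$,

$$\frac\Psi k=g_i+\int F\Lambda u_i(1-\bar z)\le g_i+\beta A_i.$$

For large $k$, sum over $B$, divide by $G$, and use Lemma 8 with $X=\ln k+3\ln\ln k$:

$$\frac{1-\beta}2\le(1+\beta X)\frac{g(B)}G+o(1).$$

Since $\rho=1-\beta+\beta g(B)/G$, it follows that

$$\rho_0-(1-\beta)\ge\frac{1/2-o(1)}{X+1/\beta}=\frac{1/2-o(1)}{\ln k}.$$

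*Step 2: the unselected rewards.* Put

$$r_*=1-\beta+(1-1/k)\big(\rho_0-(1-\beta)\big),$$

so that $1-\beta<r_*<\rho_0$. Give reward $r_*$ to $\lfloor k/2\rfloor$ members of $U$ and reward $0$ to the rest. The best subset exceeds $S$ in reward by

$$\lfloor k/2\rfloor\,(r_*-1+\beta)\ge\Big(\frac14-o(1)\Big)\frac k{\ln k}.\tag{8}$$

The left side is positive for every $k\ge2$.

*Step 3: a well.* By compactness, there is $d>0$ such that $\rho>r_*$ on $\mathcal K=\{\Psi\le\Psi_0+d\}$. For $\xi_S\in\mathcal K$, the coefficients of the $w_j$ in $\Phi$ are bounded below by a positive constant. So $\Phi$ is positive, and it tends to infinity uniformly as $\|\xi_U\|\to\infty$ in $\Sigma$. By AM–GM,

$$\min_{\xi_U}\Phi=m\,\Psi\,(1-r_*/\rho)^{\lfloor k/2\rfloor/m}.$$

The last factor tends to $1$ uniformly on $\mathcal K$ as $m\to\infty$. Put $v=m(\Psi_0+d/2)$. For all large $m$, this minimum exceeds $v$ where $\Psi=\Psi_0+d$, and it is below $v$ where $\Psi=\Psi_0$. Therefore

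$$\Omega=\{\xi\in\Sigma:\ \Psi<\Psi_0+d,\ \Phi<v\}$$

is a well.

Apply Lemma 4 with $\mathcal C$ a closed ball in $\Omega$. Perturb the rewards to distinct values in $[0,1]$, by less than $\Delta$ and so little that the gap in (8) retains a factor $1-1/k$. The interior of $\mathcal D_0$ is the required open set. ∎

### A.4 Proof of Theorem 3

The escape bound has two ingredients. Leaving a well has probability exponentially small in $M/\eta$ per unit of margin gained, and the margin grows only logarithmically in time.

**Lemma 9 (slow escape from a well).** *In the setting of Lemma 4, there are $c,\eta_0>0$ such that the following holds for all $M\ge2$ and $\eta\le\eta_0$. With probability at least $1-e^{-cM/\eta}$, the iteration (1) for $\tilde r$, started in $\mathcal D_0$, remains in $\mathcal D$ for $\exp(\exp(cM/\eta))$ steps.*

*Proof.* The estimator $\hat G$ is the average, over pairs $a<b$, of

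$$h_{ab}=\tfrac12\big(\tilde r(I_a)-\tilde r(I_b)\big)\big(\nabla\ln Q(\mathbf i_a)-\nabla\ln Q(\mathbf i_b)\big).$$

We have $\mathbb Eh_{ab}=\nabla\tilde J$ and $\|h_{ab}\|\le C$. Also $h_{ab}=0$ when $I_a=I_b=S$. So on $\mathcal D$, (4) gives $\mathbb P[h_{ab}\ne0]\le Ce^{-\gamma}$.

Let $f$ be $V$ or $-\gamma$. Its first two derivatives are bounded within distance $1$ of $\mathcal D$. By Taylor's theorem and convexity of the squared norm, $f(\theta+\eta\hat G)-f(\theta)$ is at most $\eta$ times the average of

$$y_{ab}=\langle\nabla f(\theta),h_{ab}\rangle+C\eta\|h_{ab}\|^2.$$

Put $N=\lfloor M/2\rfloor$. The average over all pairs equals the average, over permutations of the samples, of a mean over $N$ disjoint pairs. Disjoint pairs are independent. For $0<s\le1$ and $\lambda=sN/\eta$, Jensen's inequality and $e^{sy}\le1+sy+Cs^2y^2$ therefore give

$$\mathbb E\,e^{\lambda(f(\theta+\eta\hat G)-f(\theta))}\le(\mathbb Ee^{sy_{12}})^N\le\exp\Big(\lambda\eta\big[\langle\nabla f,\nabla\tilde J\rangle+C(\eta+s)e^{-\gamma}\big]\Big).\tag{9}$$

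Fix $s$ and $\eta_0$ so that $C(\eta_0+s)$ is below the constant $c$ in (6).

Let $\tau$ be the exit time from $\mathcal D$, and write $\gamma^{(t)}=\gamma(\theta_t)$. Steps have length at most $C\eta$. For small $\eta_0$, the shape cannot leave $\Omega$ in one step from $\mathcal D$. So at time $\tau$, either $\gamma\le\gamma_0-1$ or $V\ge v_2$.

By (6) and (9), $e^{-\lambda\gamma}$ stopped at $\tau$ is a supermartingale. The first kind of exit thus has probability at most $e^{-\lambda}$.

For the second kind, put $v_1=(v_0+v_2)/2$. Before $\tau$, the expected increment of $e^{\lambda V}$ is nonpositive when $V\ge v_0$. When $V<v_0$ and $\eta_0$ is small, it is at most

$$e^{\lambda v_0}\big(e^{C\lambda\eta e^{-\gamma}}-1\big)\le C\lambda\eta\,e^{-\gamma}e^{\lambda v_1}.$$

To sum these increments, note that the expected increment of $e^\gamma$ before $\tau$ is at most $C\eta e^\gamma\,\mathbb E\|\hat G\|\le C\eta$. By linearity of $\gamma$, (6) and Jensen's inequality, every integer $T$ satisfies

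$$c\eta\,\mathbb E\sum_{t<T\wedge\tau}e^{-\gamma^{(t)}}\le\mathbb E\big[\gamma^{(T\wedge\tau)}-\gamma^{(0)}\big]\le\ln(1+C\eta T).$$

Markov's inequality for $e^{\lambda V(\theta_{T\wedge\tau})}$ now yields

$$\mathbb P[\tau\le T]\le e^{-\lambda}+e^{-\lambda(v_2-v_1)}\big(1+C\lambda\ln(1+C\eta T)\big).$$

Since $\lambda\asymp M/\eta$, the lemma follows by taking $c$ small and then $\eta_0$ small. ∎

*Proof of Theorem 3.* Top-$k$ selection returns $S$ throughout $\mathcal D$. Part (a) is therefore Lemma 9 applied to the well of Theorem 2(b).

For part (b), use the finite cover from the proof of Theorem 1, and let $t_0$ be the largest of its times $t^\circ$. The errors $\hat G-\nabla\tilde J$ are martingale differences bounded uniformly in $M$, and $\nabla\tilde J$ is bounded and Lipschitz. Doob's $L^2$ inequality and Grönwall's inequality give

$$\mathbb E\big\|\theta_{\lfloor t^\circ/\eta\rfloor}-\theta(t^\circ)\big\|^2\le C\eta,$$

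where $\theta(\cdot)$ is the flow from the same initial point. From any point of $\mathcal X$, this iterate therefore lies in the corresponding set $\mathcal D_0$ with probability at least $1-C\eta$.

Apply Lemma 9 from that step, using the smallest constants $c,\eta_0$ in the cover. The retained subset is optimal only if the initial leader is the best member of $\mathcal M$. The event in (b) thus has probability at least

$$1-\frac1K-\frac\delta2-C\eta-e^{-cM/\eta},$$

which is at least $1-1/K-\delta$ when $\eta_0$ is small. ∎
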